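# On the Prediction Horizon of A/B Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online experiments last for days, while the features they test stay for months. A short test over-represents heavy users, and it ends before novelty wears off or visiting habits change. We determine how far ahead these biases can be corrected together. Each user follows an unknown hidden Markov chain on an arbitrary state space, with no mixing assumption, and the metric may be a nonlinear function of the user's history. We prove that a $k$-day test with $N$ users per arm can predict a $K$-day test up to the horizon $K\asymp k\max\{1,\min(k,\log N)/b\}^{\alpha}$, and that no method reaches further. The exponent $\alpha\in(0,1]$ measures how close the dynamics are to reversible. The cost $b$ accounts for the complexity of the metric, the initial imbalance of the population and the required accuracy. The horizon is attained by a re-sampling estimator whose weights do not depend on the metric.

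## 1 Introduction

An A/B test assigns users at random to a treatment or a control, records their behavior, and compares a metric between the two arms. Randomization makes the comparison causal for the period observed. A launch decision, however, concerns a much longer period and many users whom the test never saw.

Wang, Gupta, Lu, Mahmoudzadeh and Liu [1] isolated one part of this gap, the *heavy-user bias*. They assumed that a user's visits are independent across days, that the treatment does not affect visits, and that its effect is constant in time. For a linear metric and a smooth density of activity rates, they removed the leading bias term with a jackknife over days. They left open how this bias acts jointly with other threats to external validity, such as novelty. A recent industry survey still lists activity bias and time-varying effects among the open challenges [2].

We study the question behind these corrections: *for how large a $K$ can a $k$-day test predict what a $K$-day test would report?* Users may be heterogeneous, visit in bursts, learn and churn, all through unobserved states. The treatment may change every part of this behavior. Theorem 1 shows that the largest predictable horizon is

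$$
K^*\asymp k\cdot\max\left\{1,\ \frac{\min(k,\log N)}{b}\right\}^{\alpha}, \tag{1}
$$

with constants that depend only on $\alpha$. Neither the number of hidden states nor their mixing time enters the formula.

Section 2 reviews earlier work and sets up the model. Section 3 constructs the estimator, bounds its error, and proves matching lower bounds. Section 4 discusses limitations.

## 2 Preliminaries

### 2.1 External validity over time

An informal example suggests the form of (1). Suppose that each user has an unrecorded fatigue level that performs a random walk, and reacts to the feature only after $h$ net upward steps. A typical user reacts after $K\approx h^2$ days. Nobody reacts in fewer than $h$ days, and only a fraction $e^{-\Theta(h^2/k)}$ react within $k$ days. The test therefore sees a reaction only if $K\lesssim k\min(k,\log N)$. We will show that for reversible dynamics and bounded $b$, no population is harder than this one.

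Existing methods for long-term effects use a parametric learning curve [3], surrogates calibrated on long-term data [4], or an observed Markov state [5]. The simulations in [5] show that a hidden state can cause severe bias.

With independent days, heavy-user bias is a capture–recapture problem, for which the jackknife is classical [6]. Both limits in the example have precedents in that setting. A logarithmic extrapolation range is optimal for unseen species [7, 8]. Two sufficiently long exchangeable bit strings with equal $k$-bit marginals have $K$-bit marginals within distance $O(K^{3/2})e^{-\Omega(k^2/K)}$ [9]. These results rely on independence or exchangeability, which novelty and burstiness destroy.

The closest analytic result is due to Gao and Ji [10]. They approximate an ordered product of $K$ noncommuting projectors by a polynomial of degree $O(\sqrt{K\log(1/\varepsilon)})$. For $\alpha=1$, the operator product in our Lemma 2 is of the kind they use. Their work concerns quantum query complexity. Here we must also control sampling noise, treat irreversible dynamics, and realize the lower bounds by actual Markov chains.

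### 2.2 Notation and assumptions

| Notation | Meaning |
|---|---|
| $k\le K$ | lengths of the actual test and of the test to be predicted |
| $N\ge2$ | number of observed users in each arm |
| $X_t$ | a user's record on day $t$, equal to $\varnothing$ if there is no visit |
| $q_t$ | probability that a user visits at least once by day $t$ |
| $\xi_t,\ P$ | hidden state and its transition kernel |
| $L$ | $\min(k,\log N)$ |
| $W$ | $L\,(k/K)^{1/\alpha}$ |

Logarithms are natural. We fix $\alpha\in(0,1]$. The letters $c,C,c_1,c_2,c_3$ denote positive constants that depend only on $\alpha$, and $c,C$ may change from line to line.

**Assumption 1 (sampling).** Users do not interfere with one another, and $q_k>0$. In each arm we observe $N$ independent copies of $(X_1,\dots,X_k)$, conditioned on at least one visit. The arms are independent. The number of users who did not visit is unknown.

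Some restriction on the dynamics is necessary, since otherwise behavior could change on day $k+1$ without warning. Call an operator $Q$ on a complex Hilbert space **$\alpha$-regular** if $H=I-Q$ satisfies, for every $f$,

$$
\|Hf\|^2\le \operatorname{Re}\langle Hf,f\rangle,\qquad
|\operatorname{Im}\langle Hf,f\rangle|\le\gamma\operatorname{Re}\langle Hf,f\rangle,
\quad\text{where }\gamma=\tan\frac{(1-\alpha)\pi}{2}. \tag{2}
$$

The second inequality is the usual sector condition for Markov processes [11].

**Model 1 (hidden user dynamics).** In each arm, $X_t$ is a fixed function of the state $\xi_t$ of a time-homogeneous Markov chain on an arbitrary measurable space. For some probability measure $\pi$ on that space:

- $P$ defines a bounded operator on $L^2(\pi)$, and $\|P-Q\|\le1/K$ for some $\alpha$-regular $Q$;
- $\xi_1$ has a density $\psi$ with respect to $\pi$, and $\|\psi\|_2/q_K\le\Gamma$.

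The state space, the record function, $P$, $\pi$ and $\psi$ are unknown and may differ between arms.

We call $\Gamma\ge1$ the *imbalance*. The factor $\|\psi\|_2$ measures how far users start from equilibrium, which is how novelty arises. The factor $1/q_K$ accounts for users who are missed even by the long test.

**Remark 1.** The model covers the following cases.

(a) *Reversible behavior.* A reversible kernel with nonnegative spectrum is $1$-regular. Examples are lazy birth–death chains and reversible continuous-time processes sampled once a day.

(b) *Irreversible behavior.* If $P$ preserves $\pi$ and stays put with probability at least $1/2$, then $2P-I$ is a contraction. This is equivalent to the first inequality in (2). If the stationary flow is also a sum of cycles of length at most $\ell$, with $\ell\ge2$, then $P$ is $(2/\ell)$-regular (compare [12]). Indeed, a cycle of length $n$ contributes a circulant form with eigenvalues $1-e^{2\pi ij/n}$. The nonzero ones have argument at most $\pi/2-\pi/n$ in absolute value.

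(c) *Heterogeneity and noise.* Condition (2) is preserved by orthogonal sums, so each user type may have its own chain. If $X_t$ is random given $\xi_t$, enlarge the state to $(\xi_t,X_t)$. This replaces $I-Q$ by its orthogonal sum with an identity, and preserves $\alpha$ and $\Gamma$. The model of [1], with outcomes independent across days given the type, is the case of a hidden state that never moves. There $\alpha=1$ and $\psi=1$.

(d) *One-way changes.* Suppose that users move forward through stages $0,\dots,r$, such as new, habituated and churned, with reference probability measures $\pi_i$. Assume that the diagonal blocks of $P$ are $\alpha$-regular and the other blocks have norm at most one. Take $\pi\propto\sum_i(2K)^{2i}\pi_i$. The off-diagonal part of $P$ then has norm at most $\sum_{j\ge1}(2K)^{-j}\le1/K$. For a start in stage $0$, this reweighting multiplies $\|\psi\|_2$ by at most $\sqrt2(2K)^r$.

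## 3 Methodology

### 3.1 Metrics and their complexity

A *metric* is a measurable function $\Phi(x_1,\dots,x_K)\in[-1,1]$ with $\Phi(\varnothing,\dots,\varnothing)=0$. Let $A$ be the metric that indicates at least one visit. A $K$-day test averages over the users who appear in it. It therefore estimates

$$
\Delta=\mu_{\rm treatment}-\mu_{\rm control},\qquad 
\mu=\mathbb E[\Phi\mid A=1]=\frac{\mathbb E\,\Phi}{q_K}.
$$

This is our target. The *complexity* $\|\Phi\|_*$ is the infimum of the total variation of a complex measure $\nu$ over all measurable representations

$$
\Phi(x_1,\dots,x_K)=\int\prod_{t=1}^K g_t(x_t;y)\,\nu(dy),\qquad |g_t|\le1. \tag{3}
$$

This is an integral projective tensor norm. Only its logarithm will affect the horizon.

**Lemma 1.** Let $R_t$ indicate a visit, and let $Y_t\in[-1,1]$ be an outcome that vanishes when $R_t=0$.

(a) $\|A\|_*\le2$, and the single average $K^{-1}\sum_tY_t$ has complexity at most $1$.

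(b) The double average $\sum_tY_t/\sum_tR_t$, with $0/0=0$, has complexity at most $1+\log K$.

(c) If a vector of integer totals $S=\sum_th_t(x_t)$ lies in a box with $B$ lattice points, then every metric of the form $\phi(S)$ has complexity at most $\sqrt B$.

*Proof.* Part (a) follows from $A=1-\prod_t(1-R_t)$ and the triangle inequality.

The double average equals
$$\int_0^1\sum_tY_t\prod_{s\ne t}(1-vR_s)\,dv.$$
The integrand has complexity at most $K$. It is also $1/v$ times the first Fourier coefficient in $\theta$ of $\prod_s(1-vR_s+ve^{i\theta}Y_s)$, whose factors have modulus at most one. Integrating $\min(K,1/v)$ proves (b).

For (c), identify the box with a product of cyclic groups and expand $\phi$ in characters. Each character of $S$ is a product over days. By Parseval and Cauchy–Schwarz, the coefficients have absolute sum at most $\sqrt B$. ∎

For $\Lambda\ge1$, define the minimax risk

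$$
\mathcal R=\sup_{\|\Phi\|_*\le\Lambda}\ \inf_{\widehat\Delta}\ \sup_{\text{arms in Model 1}}\ \mathbb E|\widehat\Delta-\Delta|.
$$

The outer supremum includes the choice of the record space. The estimator may use $\Phi$ and all the numerical parameters of the class.

### 3.2 Stretching time

We cannot speed up a user's clock, but we can slow it down by repeating records. For $z\in[0,1]$, let $\tau_1=1$, and let the increments $\tau_{t+1}-\tau_t$ be independent Bernoulli($z$) variables, independent of the user. Put

$$
F_\Phi(z)=\mathbb E\,\Phi(X_{\tau_1},\dots,X_{\tau_K}).
$$

This is a polynomial in $z$, and $F_\Phi(1)=\mathbb E\,\Phi$. When $z$ is well below $k/K$, the stretched history almost always uses only the first $k$ days. We can thus estimate $F_\Phi$ near $0$, and we need its value at $1$.

Degrading the data and extrapolating back is the principle of simulation–extrapolation [13]. Simulating a lazy chain from a trajectory appears in [14], and extrapolation of bounded analytic functions is used in population recovery [15]. The approach works here because $F_\Phi$ is bounded on the complex region

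$$
\Omega=\left\{\frac{2\omega}{1+\omega}:\ \omega\ne0,\ |\arg\omega|<\frac{\alpha\pi}2\right\}.
$$

This is a lens that contains $1$ and has a corner of angle $\alpha\pi$ at $0$.

**Lemma 2.** Under Model 1, $|F_\Phi(z)|\le e^2\|\psi\|_2\|\Phi\|_*$ for all $z\in\Omega$.

*Proof.* By (3) and linearity, it suffices to treat $\Phi=\prod_tg_t(x_t)$ with $|g_t|\le1$. Let $D_t$ be multiplication by $g_t$ evaluated at the record of the current state. It is a contraction on $L^2(\pi)$. For $z\in[0,1]$, the stretched chain has kernel $P_z=(1-z)I+zP$. Hence

$$
F_\Phi(z)=\int\psi\cdot\big(D_1P_zD_2P_z\cdots P_zD_K\mathbf 1\big)\,d\pi. \tag{4}
$$

Both sides are polynomials, so (4) holds for complex $z$.

For $z\in\Omega$, the corresponding $\omega$ is $z/(2-z)=(2z-|z|^2)/|2-z|^2$. It satisfies $\operatorname{Re}\omega\ge\gamma|\operatorname{Im}\omega|$, so

$$
2\operatorname{Re}z-|z|^2\ge2\gamma|\operatorname{Im}z|.
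$$

In particular $|z|\le2$. With $H=I-Q$, condition (2) gives

$$
\|f-zHf\|^2\le\|f\|^2-\big(2\operatorname{Re}z-2\gamma|\operatorname{Im}z|-|z|^2\big)\operatorname{Re}\langle Hf,f\rangle\le\|f\|^2 .
$$

Since $P_z=I-zH+z(P-Q)$, we obtain $\|P_z\|\le1+2/K$. The operator product in (4) therefore has norm at most $e^2$, and Cauchy–Schwarz completes the proof. ∎

### 3.3 Bias-adjusted estimator

For an integer $d\ge1$, a number $0<\eta<1$, and $j=1,\dots,d$, define

$$
\zeta_j=\frac{j\eta}d,\qquad u_j=\frac{1-\zeta_j}{1+\zeta_j},\qquad 
z_j=\frac{2\zeta_j^\alpha}{1+\zeta_j^\alpha},\qquad 
w_j=(1-u_j^2)\prod_{i\ne j}u_i\,\frac{j+i}{j-i}. \tag{5}
$$

The next lemma applies the classical Blaschke-product recovery formula [16], with nodes that keep the weights under control.

**Lemma 3.** We have $\sum_j|w_j|\le6^d/2$. For every polynomial $F$,

$$
\Big|F(1)-\sum_jw_jF(z_j)\Big|\le e^{-\eta d}\sup_\Omega|F|.
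$$

*Proof.* Since $0<u_i<1$,

$$
|w_j|\le\prod_{i\ne j}\frac{j+i}{|j-i|}=\frac12\binom dj\binom{d+j}j\le\frac12\binom dj2^{d+j}.
$$

Summing over $j$ gives the first claim.

For $|u|<1$, put $\zeta=(1-u)/(1+u)$ and $f(u)=F\big(2\zeta^\alpha/(1+\zeta^\alpha)\big)$. Then $f$ is holomorphic and bounded by $\sup_\Omega|F|$, with $f(0)=F(1)$ and $f(u_j)=F(z_j)$. Let $B(u)=\prod_i(u_i-u)/(1-u_iu)$. Using the identity
$$\frac{u_i-u_j}{1-u_iu_j}=\frac{j-i}{j+i},$$
the residue theorem gives, for $u_1<\rho<1$,

$$
\frac1{2\pi i}\oint_{|u|=\rho}\frac{f(u)B(0)}{uB(u)}\,du=f(0)-\sum_jw_jf(u_j).
$$

As $\rho\to1$, $|B|\to1$ uniformly on the contour. Finally, $B(0)=\prod_ju_j\le\exp(-2\sum_j\zeta_j)\le e^{-\eta d}$. ∎

**Algorithm 1 (stretch estimator).**

1. Set $d=\lceil L/8\rceil$ and $\eta=(k/(16K))^{1/\alpha}$. Compute $z_j$ and $w_j$ from (5).
2. For each observed user and each $j$, draw an independent clock $\tau$ of rate $z_j$. Form the history $\widetilde X^{(j)}=(X_{\min(\tau_t,k)})_{t\le K}$.
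3. In each arm, for $\Psi=\Phi$ and $\Psi=A$, let $\widehat S(\Psi)$ be the average over users of $\sum_jw_j\Psi(\widetilde X^{(j)})$.
4. Let $\widehat\mu$ be $\widehat S(\Phi)/\widehat S(A)$ clipped to $[-1,1]$. Set $\widehat\mu=0$ if $\widehat S(A)\le0$.
5. Return the difference $\widehat\Delta$ between the two arms.

The algorithm fits no user model and needs neither $\Lambda$ nor $\Gamma$.

**Proposition 1.** Under Assumption 1 and Model 1, if $\|\Phi\|_*\le\Lambda$, then Algorithm 1 satisfies

$$
\mathbb E|\widehat\Delta-\Delta|\le330\,\Lambda\Gamma\exp\left(-\frac{W}{8\cdot16^{1/\alpha}}\right).
$$

*Proof.* Fix an arm and $\Psi\in\{\Phi,A\}$. Since $z_j\le2\eta^\alpha=k/(8K)$,

$$
\Pr(\tau_K>k)\le\binom{K}{k}z_j^k\le(e/8)^k\le e^{-k}.
$$

The truncated and untruncated histories agree unless $\tau_K>k$. Both are empty unless the user visits by day $K$, an event that is independent of the clock. Taking expectations over the whole population,

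$$
|\mathbb E\,\Psi(\widetilde X^{(j)})-F_\Psi(z_j)|\le2q_Ke^{-k}.
$$

A user who is absent for the first $k$ days has $\Psi(\widetilde X^{(j)})=0$. Therefore
$$\mathbb E\,\widehat S(\Psi)=q_k^{-1}\sum_jw_j\,\mathbb E\,\Psi(\widetilde X^{(j)}).$$
The standard deviation of $\widehat S(\Psi)$ is at most $6^d/(2\sqrt N)$. Define

$$
s(\Psi)=\frac{q_k}{q_K}\widehat S(\Psi),\qquad 
\delta(\Psi)=\Big|s(\Psi)-\frac{\mathbb E\,\Psi}{q_K}\Big|.
$$

Because $q_k\le q_K$, Lemmas 2 and 3 give

$$
\mathbb E\,\delta(\Psi)\le e^2\Gamma\|\Psi\|_*e^{-\eta d}+6^d\Big(e^{-k}+\frac1{2\sqrt N}\Big).
$$

We have $6^d\le6e^{L/4}$, so the last term is at most $9e^{-L/4}$. With $\delta=\delta(\Phi)+\delta(A)$ and $\|A\|_*\le2$, it follows that

$$
\mathbb E\,\delta\le41\,\Lambda\Gamma e^{-\eta L/8}.
$$

If $s(A)\ge1/2$, then $|\widehat\mu-\mu|\le2|s(\Phi)-\mu s(A)|\le2\delta$. Otherwise $\delta>1/2$, and $|\widehat\mu-\mu|\le2\le4\delta$. Adding the errors of the two arms and using $\eta L=16^{-1/\alpha}W$ proves the claim. ∎

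### 3.4 Worst-case examples

We now construct populations that no estimator can handle substantially better. The building block is a fatigue level that rises one step at a time but can fall by many. It is a finite version of the Grünwald–Letnikov walk from fractional diffusion. We call it a *ladder*.

**Lemma 4.** For every integer $h\ge1$, there is a Markov generator $G$ on $\{1,\dots,3h\}$ with the following properties.

(a) The uniform law is invariant, total jump rates are at most $2$, and all upward jumps have size one.

(b) The operator $H=-G$ satisfies the second inequality in (2).

(c) $\operatorname{Re}\langle-Gf,f\rangle\ge c_1h^{-1-\alpha}\operatorname{Var}f$ under the uniform law.

(d) For $0<\lambda\le1$, the function $f_\lambda(x)=\cosh(\lambda(x-\frac12))$ satisfies $Gf_\lambda\le5\lambda^{1+\alpha}f_\lambda$.

*Proof.* Write $n=3h$ and $(1-s)^{\alpha-1}=\sum_{r\ge0}\kappa_rs^r$. Then $\kappa_0=1$ and $\kappa_r=\kappa_{r-1}(r-\alpha)/r$. For $r\ge1$, set $a_r=\kappa_{r-1}-\kappa_r$. We have

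$$
a_r=\frac{\alpha\kappa_{r-1}}r\ge0,\qquad a_r-a_{r+1}=\frac{(1+\alpha)a_r}{r+1}\ge0. \tag{6}
$$

Let $\nabla f(y)=f(y+1)-f(y)$. Define $Tf(x)=\sum_{y=1}^x\kappa_{x-y}\nabla f(y)$ for $1\le x<n$, and $Tf(0)=Tf(n)=0$. Put $Gf(x)=Tf(x)-Tf(x-1)$. Explicitly,

$$
Gf(x)=\nabla f(x)-\sum_{y<x}a_{x-y}\nabla f(y)\quad(x<n),\qquad 
Gf(n)=-\sum_{y<n}\kappa_{n-1-y}\nabla f(y).
$$

(a) For $y<x$, the coefficient of $-\nabla f(y)$ is nonnegative and nondecreasing in $y$. Thus $G$ is a Markov generator, and this coefficient is the total rate of jumps from $x$ into $\{1,\dots,y\}$. The total downward rate is at most $1$. The only upward jump is a unit step of rate $1$. The sum $\sum_xGf(x)$ telescopes to zero, which proves invariance.

(b) Summation by parts gives

$$
-\sum_xGf(x)\overline{f(x)}=\sum_{y\le x<n}\kappa_{x-y}\nabla f(y)\overline{\nabla f(x)}
=\lim_{\rho\uparrow1}\int_0^{2\pi}(1-\rho e^{i\theta})^{\alpha-1}\Big|\sum_y\nabla f(y)e^{iy\theta}\Big|^2\frac{d\theta}{2\pi}.
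$$

Since $\operatorname{Re}(1-\rho e^{i\theta})>0$, the integrand lies in the closed convex sector of half-angle $(1-\alpha)\pi/2$. So does the limit.

(c) By invariance,
$$\operatorname{Re}\langle-Gf,f\rangle=\frac1{2n}\sum_{x\ne y}G(x,y)|f(x)-f(y)|^2.$$
For $\alpha=1$, this equals $n^{-1}\sum_y|\nabla f(y)|^2$, which is at least $n^{-2}\operatorname{Var}f$ by Cauchy–Schwarz. For $\alpha<1$, we have $\kappa_r\ge c(r+1)^{-\alpha}$. Every downward rate has the form $\kappa_r$, $a_r$ or $a_r-a_{r+1}$ with $r<n$, so by (6) it is at least $cn^{-2-\alpha}$. Now use $\sum_{y<x}|f(x)-f(y)|^2=n^2\operatorname{Var}f$.

(d) Since $f_\lambda$ is increasing, $Gf_\lambda(n)\le0$. For $x<n$, use $f_\lambda(0)=f_\lambda(1)$ to write

$$
Gf_\lambda(x)=\sum_{r=0}^{x-1}\kappa_r\big[\nabla f_\lambda(x-r)-\nabla f_\lambda(x-r-1)\big]
=2(\cosh\lambda-1)\sum_{r=0}^{x-1}\kappa_rf_\lambda(x-r).
$$

In this sum $f_\lambda(x-r)\le2e^{-\lambda r}f_\lambda(x)$. Hence
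$$\frac{Gf_\lambda(x)}{f_\lambda(x)}\le4(\cosh\lambda-1)(1-e^{-\lambda})^{\alpha-1}\le5\lambda^{1+\alpha},$$
because $\cosh\lambda-1\le0.55\lambda^2$ and $1-e^{-\lambda}\ge\lambda/2$. ∎

Give each user $M$ ladders, at most one of which moves each day:

$$
P=I+\frac1{4M}\sum_{i=1}^MG_i. \tag{7}
$$

Here $G_i$ acts on coordinate $i$. This kernel preserves the uniform law $\pi$ and stays put with probability at least $1/2$. It is $\alpha$-regular by Remark 1(b) and Lemma 4(b).

The *bottom* of a ladder is its lowest $h$ states, and the *top* is its highest $h$ states. A ladder *climbs* if it visits the bottom and later the top. Put $\beta=10^{-4}$.

**Lemma 5.** If $K\ge Ck$, there are an even integer $M$ with $2000\le M\le C(1+W)$ and an integer $h\ge1$ such that the chain (7) has two properties.

(a) From any initial law, the probability that at least $\beta M$ ladders climb during days $1,\dots,k$ is at most $1/(4N)$.

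(b) If $\xi_1\sim\pi$, then for all sets $B,B'$ and all $t\ge K/2$,
$$|\Pr(\xi_1\in B,\ \xi_t\in B')-\pi(B)\pi(B')|\le10^{-3}.$$

*Proof.* Set $c_2=c_1/224$ and $c_3=(\beta/8)^{1+1/\alpha}c_2^{1/\alpha}$. Let $M$ be the smallest even integer that is at least $\max(2000,\,3W/c_3)$, and let

$$
h=\big\lfloor(c_2K/M)^{1/(1+\alpha)}\big\rfloor .
$$

Since $W\le k$, taking $K/k$ large enough ensures $h\ge1$ and $K\ge4$.

We first prove (b). For $f$ of mean zero, (2), Lemma 4(c) and the tensorization of variance give

$$
\|Pf\|^2\le\|f\|^2-\operatorname{Re}\langle(I-P)f,f\rangle\le\Big(1-\frac{c_1}{4Mh^{1+\alpha}}\Big)\|f\|^2 .
$$

As $t-1\ge K/4$, we get $\|P^{t-1}f\|\le e^{-c_1/(32c_2)}\|f\|=e^{-7}\|f\|$. Apply this to $f=\mathbf 1_{B'}-\pi(B')$.

For (a), let $r=\lceil\beta M\rceil$. A climb takes more than $h$ upward moves, so the probability is zero if $rh\ge k$. Assume that $rh<k$, and put $\lambda=(rh/(4k))^{1/\alpha}<1$.

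Fix a set of $r$ ladders, with positions $x_i(t)$. Let $V_i(t)=1$ until the first time $t_i$ that ladder $i$ is in the bottom. From then on, let $V_i(t)=f_\lambda(x_i(t))/f_\lambda(x_i(t_i))$, frozen once the ladder reaches the top. At most one ladder moves each day. Lemma 4(d) therefore shows that
$$e^{-2\lambda^{1+\alpha}(t-1)}\prod_iV_i(t)$$
is a supermartingale that starts at $1$. A completed climb gives $V_i\ge e^{\lambda h}/2$.

There are at most $2^M$ sets of $r$ ladders, and $\lambda rh=4k\lambda^{1+\alpha}$. By Markov's inequality and a union bound, the probability in (a) is at most

$$
4^M\exp\big(2k\lambda^{1+\alpha}-\lambda rh\big)=4^M\exp\big(-2k\lambda^{1+\alpha}\big). \tag{8}
$$

Using $r\ge\beta M$ and $h\ge\frac12(c_2K/M)^{1/(1+\alpha)}$, we find

$$
k\lambda^{1+\alpha}\ge c_3M(K/k)^{1/\alpha}\ge\max(3L,\ M\log4),
$$

provided that $K/k$ is large enough. Since $\lambda<1$, this forces $3L<k$, so $L=\log N$. Thus (8) is at most $N^{-3}\le1/(4N)$. ∎

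**Proposition 2.** If $K\ge Ck$, then

$$
\mathcal R\ge c\min\big\{1,\ \max(\Lambda,\Gamma)\,e^{-CW}\big\}.
$$

The bound with $\Lambda$ holds even for stationary populations. For $\Gamma\ge2$, the bound with $\Gamma$ holds even for the single average.

*Proof.* We give two examples, each a pair of treatment arms built from Lemma 5. The control arm has one state and a constant record. All users visit every day, so $q_k=q_K=1$.

In each pair, the laws of one user's $k$ records will be within total variation $1/(4N)$. The laws of the full data are then within $1/4$. By Le Cam's two-point argument, every estimator has expected error at least $\frac38|\Delta-\Delta'|$ on one of the two, where $\Delta$ and $\Delta'$ are their targets.

*Example 1 (a delayed reaction).* Let $\Gamma\ge2$. Add an isolated state $o$ to the chain (7), and use the reference measure $(\delta_o+\pi)/2$. With probability $p=\min(1,\ \Gamma3^{-M/2}/2)$, start uniformly among the states with every ladder in the bottom. Otherwise start at $o$. Then

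$$
\|\psi\|_2^2=2(1-p)^2+2p^23^M\le\Gamma^2 .
$$

Let $Y_t=0$ unless at least $M/6$ ladders are in the top. In that case let $Y_t=1$ in the first arm and $Y_t=-1$ in the second. By Lemma 5(a), the two $k$-day laws are within $1/(4N)$.

Each ladder is itself a Markov chain. Started uniformly in the bottom, it is in the top on a given day $t\ge K/2$ with probability at least $3(1/9-10^{-3})\ge1/4$, by Lemma 5(b). The fraction of ladders in the top is then at least $1/6$ with probability at least $1/4-1/6=1/12$. At least half of the days satisfy $t\ge K/2$. For the single average, this gives $|\Delta-\Delta'|\ge p/12$.

*Example 2 (a complex metric).* This example uses the standard construction of secret sharing from a linear code. Let $m=M/2\ge1000$ and $\ell=\lfloor m/200\rfloor-1$. The binary entropy bound gives

$$
\sum_{i\le2\beta m}\binom mi\le2^{0.0028m}<2^\ell .
$$

We can therefore choose $v_1,\dots,v_m\in\mathbb F_2^\ell$ greedily so that every subfamily of size at most $2\beta m=\beta M$ is linearly independent. Let $\mathcal C=\{(v_j\cdot y)_{j\le m}:y\in\mathbb F_2^\ell\}$. Any $\beta M$ or fewer coordinates of a uniform element of $\mathcal C$ are independent fair bits.

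Start the ladders from $\pi$. Independently, give each user two permanent hidden vectors $\sigma,s\in\mathbb F_2^m$, independent of each other. The mask $\sigma$ is uniform. The vector $s$ is uniform on $\mathcal C$ in the first arm and uniform on $\mathbb F_2^m$ in the second. Both arms are stationary and $\alpha$-regular, with $\psi=1$.

Group the ladders into $m$ ordered pairs. Pair $j$ is *left* if its first ladder is in the bottom and its second is in the top. It is *right* if the first is in the top and the second is in the bottom. For each $j$, the daily record shows $(\text{left},\sigma_j)$, $(\text{right},\sigma_j+s_j)$, or "neither". There are $5^m$ such records.

A pair can be seen in both positions only if one of its ladders climbs. Condition on ladder paths with fewer than $\beta M$ climbs by day $k$. For the pairs seen in both positions, the bits $s_j$ are independent and fair in both arms. Every other pair shows at most one bit, which is uniform because of its own mask. The conditional laws of the records therefore agree. By Lemma 5(a), the $k$-day laws are within $1/(4N)$.

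Let $J$ be the set of pairs that are left on day $1$ and right on day $K$. These two records reveal $(s_j)_{j\in J}$. Set $\Phi_0=1$ if $|J|\ge m/200$ and the revealed bits agree with some element of $\mathcal C$. Set $\Phi_0=0$ in all other cases. Summing over the possible first records shows that $\|\Phi_0\|_*\le5^m$.

By Lemma 5(b), each pair belongs to $J$ with probability at least $1/81-10^{-3}\ge1/100$. Hence $\Pr(|J|\ge m/200)\ge1/200$. Given this event, $\Phi_0=1$ always in the first arm, and with probability at most $2^{\ell-m/200}\le1/2$ in the second. The metric $\Phi=\min(1,\Lambda5^{-m})\,\Phi_0$ thus has complexity at most $\Lambda$, and

$$
|\Delta-\Delta'|\ge\frac{\min(1,\Lambda5^{-m})}{400}.
$$

Substituting $M\le C(1+W)$ in both examples proves the proposition. When $\Gamma<2$, Example 2 alone suffices, since $\max(\Lambda,\Gamma)\le2\Lambda$. ∎

### 3.5 The prediction horizon

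The two propositions combine to give the main result.

**Theorem 1.** For each $\alpha\in(0,1]$ there is an $\varepsilon_0>0$ with the following property. Let $k\ge1$, $\Lambda,\Gamma\ge1$, $0<\varepsilon\le\varepsilon_0$ and $N\ge4/\varepsilon^2$. Let $K^*$ be the largest $K\ge k$ for which $\mathcal R\le\varepsilon$. Then

$$
K^*\asymp k\cdot\max\left\{1,\ \frac{\min(k,\log N)}{b}\right\}^{\alpha},\qquad b=\log\frac{\Lambda\Gamma}{\varepsilon},
$$

with constants that depend only on $\alpha$.

*Proof.* Take $\varepsilon_0\le1/e$, so that $b\ge1$. At $K=k$, the difference in sample means has expected error at most $2/\sqrt N\le\varepsilon$. By Proposition 1, Algorithm 1 has expected error at most $\varepsilon$ whenever $W\ge Cb$, that is, whenever $K\le k(L/(Cb))^\alpha$. These two facts give the lower bound on $K^*$.

Conversely, let $c\le1$ and $C$ be the constants of Proposition 2, and take $\varepsilon_0<c^2$. Suppose that $K\ge Ck$ and $\mathcal R\le\varepsilon$. Since $\varepsilon<c$, Proposition 2 gives $c\sqrt{\Lambda\Gamma}\,e^{-CW}\le\varepsilon$. Hence
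$$e^{CW}\ge\sqrt{\Lambda\Gamma/\varepsilon}=e^{b/2},$$
which means that $K\le k(2CL/b)^\alpha$. ∎

**Remark 2.** The theorem has several consequences for the design of experiments.

- *Users replace days only logarithmically.* Once $\log N\ge k$, further users do not change the order of the horizon. Even with unlimited users, predicting day $K\ge b$ requires a test of length of order $(b^\alpha K)^{1/(1+\alpha)}$.
- *Heavy-user bias and novelty can be corrected together.* For the single average, with fixed $\Gamma\ge2$ and fixed small $\varepsilon$, the horizon has order exactly $k\min(k,\log N)^\alpha$. The same holds for the double average up to a factor $O((\log\log K)^\alpha)$. This follows from Lemma 1(b) and Example 1, in which the two averages coincide.
- *Every bounded function of a few counters is predictable.* By Lemma 1(c), if the counters occupy $n$ bits per user, the metric adds at most $n/2$ to $b$. Example 2 shows that a cost proportional to the number of bits is necessary in general.
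- *Irreversibility sets the exponent.* With many users and bounded $b$, the horizon is $k^{1+\alpha}$. Every exponent in $(1,2]$ occurs.

## 4 Concluding Remarks

We determined how far a short A/B test can be extrapolated when user selection, novelty and changes in activity act together through hidden states. The optimal order is attained by slowing down the observed histories, recomputing the metric, and combining the results with fixed weights.

The result has limitations. The constants are conservative and we have not tested the estimator on data, so Algorithm 1 would need tuning for a two-week experiment. The analyst must supply a lower bound on $\alpha$. The dynamics must be time-homogeneous, so weekday effects require the week as the unit of time, and calendar shocks are not covered. The theorem is also a worst-case statement over metrics of a given complexity, and a particular metric may be easier.

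Three questions remain open. The first is the exact constant in the error exponent. The second is whether Lemma 1(c) has an analogue, possibly with a different estimator, for all metrics computable with a small per-user memory, such as the longest streak of active days. The third is the horizon when users interfere with one another.
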